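# Partial Convergence of Probabilistic Direct Search along Coordinate Directions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Probabilistic direct search converges when its polling sets are probabilistically descent, and it can fail when they are probabilistically ascent. Randomly sampled coordinate directions often fall between these two conditions. We ask how much of the problem the algorithm then solves. For separable and weakly coupled strongly convex functions, the answer is exact. From almost every starting point, the iterates converge almost surely to a point where precisely $r_*$ partial derivatives are nonzero. The integer $r_*$ is explicit and does not depend on the objective, and the two existing theories correspond to $r_*=0$ and $r_*=n$. Without any restriction on the coupling, we show that every well-conditioned objective requires a number of coordinate directions per iteration of order at least $\sqrt n$. An example shows that this order is attained and that the exact count needs weak coupling.

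**Keywords:** Derivative-free optimization, Direct search, Random coordinates, Non-convergence analysis

## 1 Introduction

We study probabilistic direct search for the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where $n\ge2$ and $f$ is smooth. Each iteration tries a few random directions. The step size is multiplied by $\gamma>1$ if one of them gives sufficient decrease, and by $\theta<1$ otherwise.

Two results describe this method in terms of

$$p_0=\frac{\log\theta}{\log(\gamma^{-1}\theta)}.$$

Gratton et al. [8] prove almost sure convergence under *probabilistic descent*: with conditional probability at least $p_0$, some polling direction has cosine at least $\kappa$ with the negative gradient, for a fixed $\kappa>0$. Huang and Zhang [10] prove failure with positive probability on convex functions under *probabilistic ascent*: with conditional probability at least $p>1-p_0$, no polling direction is a descent direction. For directions drawn uniformly from the sphere, these results cover everything except a boundary case.

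Coordinate directions, the classical choice in direct search [11], behave differently. Suppose that each iteration polls $\pm e_i$ for one random index $i$. If no partial derivative vanishes, a descent direction is polled with probability one, so probabilistic ascent fails. Yet a uniform cosine bound can be guaranteed only with probability $1/n$. Accordingly, the convergence theory for sampled coordinates [9] requires polling a fixed fraction of them. What does the algorithm compute when it polls fewer?

We show that it solves an exactly predictable part of the problem. Let $q_r$ be the probability that a polling set contains one of $e_1,\dots,e_r$, with $q_0=0$, and define

$$r_*=\max\{r\in\{0,\dots,n\}: q_r<p_0\}. \tag{1.2}$$

If $f$ is strongly convex and separable or weakly coupled, the limit of the iterates almost surely has exactly $r_*$ nonzero partial derivatives (Theorem 3.1). For example, take $f(x)=\|x\|^2$, $n=100$, $\gamma=2$, $\theta=1/2$, and poll a random pair $\pm e_i$. From almost every starting point, almost surely, 51 variables converge to zero and 49 do not.

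Failure is not confined to nearly separable functions. Theorem 3.2 proves that it has positive probability on *every* smooth strongly convex function if fewer than $C\sqrt n$ directions are polled. Here $C$ depends only on the curvature bounds and the algorithmic parameters. Theorem 4.1 shows that the order $\sqrt n$ is attained when the step size adapts slowly.

The closest earlier work is [10]. From it we take the strategy of bounding the series of step sizes after prescribing an initial stretch of iterations. Glasmachers [7] studies premature convergence of the (1+1) evolution strategy at points, such as kinks, where the success probability is too small. In both settings, descent directions are scarce. In ours they can be present at every iteration, and the algorithm itself drives the success probability down by solving some of the variables. The adaptive step size is responsible, since polling $\pm e_i$ with suitable prescribed step sizes does converge [3]. Potentials combining the step size with a measure of progress are standard in convergence proofs [1, 6]. Ours measure progress in a subset of the variables only.

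Section 2 describes the algorithm and its transition probabilities. Section 3 proves the two non-convergence theorems, Section 4 examines their tightness, and Section 5 concludes.

## 2 Preliminaries

For $g\in\mathbb R^n$, let $\|g\|_0$ be the number of nonzero entries and $g_I$ the subvector indexed by $I$. Let $|g|_{(r)}$ be the $r$-th largest of $|g_1|,\dots,|g_n|$, with $|g|_{(n+1)}=0$.

For $0<\mu\le L$, let $\mathcal C(\mu,L)$ be the class of $C^2$ functions whose Hessian eigenvalues lie in $[\mu,L]$ everywhere. The minimizer of such a function is denoted by $x^*$.

### 2.1 Direct search along random coordinates

We use the method of [8] with a quadratic forcing function and opportunistic polling.

**Algorithm 2.1.** Choose $x_0\in\mathbb R^n$, $\alpha_0>0$, $c>0$, and $0<\theta<1<\gamma$. Set $X_0=x_0$ and $A_0=\alpha_0$. At iteration $k\ge0$:

1. Draw a list of directions $\mathfrak D_k$.
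2. Look for the first $d$ in the list that is *acceptable*, meaning $f(X_k)-f(X_k+A_kd)>cA_k^2$.
3. If there is one, the iteration succeeds and $(X_{k+1},A_{k+1})=(X_k+A_kd,\gamma A_k)$. Otherwise it fails and $(X_{k+1},A_{k+1})=(X_k,\theta A_k)$.

**Blanket Assumption.** *The $\mathfrak D_k$ are i.i.d. nonempty finite lists of vectors from $\{\pm e_1,\dots,\pm e_n\}$. Their law is invariant under permutations and sign changes of the coordinates.*

Two examples are *pair polling*, where $\mathfrak D_k=(\mathfrak d,-\mathfrak d)$ with $\mathfrak d$ uniform, and *$m$-sample polling*, where $\mathfrak D_k$ consists of $m$ independent uniform draws. They have, respectively,

$$q_r=\frac rn \qquad\text{and}\qquad q_r=1-\Big(1-\frac r{2n}\Big)^m. \tag{2.1}$$

In general $q_1>0$, and $q_1\le m/(2n)$ if the lists have at most $m$ entries.

**Remark 2.1.** If $r_*=0$, probabilistic descent holds with $\kappa=n^{-1/2}$. If $r_*=n$, probabilistic ascent holds with $p=1-q_n$. If $r_*<n$ and $\nabla f(x_0)$ has no zero entry, probabilistic ascent already fails at the first iteration.

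Write $G_k=\nabla f(X_k)$, $g_0=\nabla f(x_0)$, and $\mathcal F_k=\sigma(\mathfrak D_0,\dots,\mathfrak D_k)$. Let $\Gamma$ be the countable additive group generated by the numbers $\alpha_0\gamma^a\theta^b$ with integers $a,b\ge0$. Every entry of $X_k-x_0$ belongs to $\Gamma$.

We use standard martingale results from [5]. In particular, Lévy's zero–one law gives, for every event $E$ determined by $\{\mathfrak D_k\}$,

$$\mathbb P(E^c\mid\mathcal F_{k-1})\to0\quad\text{a.s. on }E. \tag{2.2}$$

### 2.2 Active coordinates

The states $(X_k,A_k)$ form a time-homogeneous Markov chain. When discussing one transition from a state $(x,\alpha)$, we write $g=\nabla f(x)$ and mark quantities at the next state by a prime.

**Definition 2.1.** Coordinate $i$ is *active* at a state if $e_i$ or $-e_i$ is acceptable there. The number of active coordinates is $N$, or $N_k$ at iteration $k$.

Put $\tau=c+L/2$, and $\pi_r=q_r/r$ for $r\ge1$.

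**Lemma 2.1.** *Let $f$ be bounded below with an $L$-Lipschitz gradient.*

*(a) Along every possible path, $A_k\to0$. If $|g_i|>\tau\alpha$, then $i$ is active.*

*(b) If $f$ is convex and $i$ is active, then $|g_i|>c\alpha$, and the only acceptable direction along $i$ is $-\operatorname{sgn}(g_i)e_i$. Moving along it decreases $f$ by at least*

$$c\alpha^2+\alpha(|g_i|-\tau\alpha)^+\ \ge\ (c/\tau)\,\alpha|g_i|. \tag{2.3}$$

*(c) If $f$ is convex, each active coordinate is moved with probability $\pi_N$, and the iteration fails with probability $1-q_N$. Moreover, $q_1=\pi_1\ge\dots\ge\pi_n>0$.*

**Proof.** The successful step sizes are square summable, and the step size shrinks geometrically between successes. Hence $A_k\to0$.

A step along $-\operatorname{sgn}(g_i)e_i$ decreases $f$ by at least $\alpha|g_i|-L\alpha^2/2$. For convex $f$, a step along $d$ decreases $f$ by at most $-\alpha g^{\mathsf T}d$. These bounds give the rest of (a) and (b).

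By symmetry, $\pi_r$ is the probability that $e_1$ occurs in the list before any of $e_2,\dots,e_r$ does. This is nonincreasing in $r$, and (c) follows from (b) and the invariance of the law. □

## 3 Partial convergence

The following picture motivates the proofs. The step size tends to grow when more than $r_*$ coordinates are active and to shrink otherwise. It therefore follows $|G_k|_{(r_*+1)}$ instead of $\|G_k\|$, and the $r_*$ largest partial derivatives can be left behind.

Section 3.1 shows that no more than $r_*$ are left behind. Section 3.2 shows that exactly $r_*$ are when the coupling is weak. Section 3.3 treats arbitrary coupling.

### 3.1 At most $r_*$ partial derivatives remain

The upper bound adapts the random-walk argument of [2, 8] and does not need convexity.

**Proposition 3.1.** *Let $f$ be bounded below with an $L$-Lipschitz gradient. Almost surely, $N_k\le r_*$ infinitely often, and consequently $\liminf_k|G_k|_{(r_*+1)}=0$.*

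**Proof.** We may assume $r_*<n$. Choose an $\mathcal F_{k-1}$-measurable set of $r_*+1$ signed coordinate vectors along distinct coordinates, all acceptable whenever $N_k>r_*$. Let $Y_k$ indicate that $\mathfrak D_k$ contains one of them. Then the $Y_k$ are i.i.d. Bernoulli variables with mean $q_{r_*+1}\ge p_0$.

The random walk with increments $Y_k\log\gamma+(1-Y_k)\log\theta$ has nonnegative mean. Almost surely it does not tend to $-\infty$, by the strong law or the Chung–Fuchs theorem. If $N_k>r_*$ for all large $k$, the increments of $\log A_k$ eventually dominate those of this walk, contradicting $A_k\to0$.

Finally, $N_k\le r_*$ implies $|G_k|_{(r_*+1)}\le\tau A_k$. □

### 3.2 Exactly $r_*$ partial derivatives remain

**Definition 3.1.** A function $f\in\mathcal C(\mu,L)$ is *$\varepsilon$-coupled* if $|\partial_i\partial_jf(x)|\le\varepsilon$ for all $x$ and all $i\ne j$.

Separable functions are $0$-coupled. Throughout this subsection, $f$ is $\varepsilon$-coupled, and constants depend only on $n,\mu,L,c,\theta,\gamma$, and the law of $\mathfrak D_0$.

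To measure the progress still available in a set $I$ of coordinates, define

$$h_i(x)=\Big(f(x)-\min_tf(x+te_i)\Big)^{1/2},\qquad R_I(x)=\frac{2\tau}{c}\sqrt{\frac2\mu}\sum_{i\in I}h_i(x),\qquad B=\frac{2n\tau}{c\mu}.$$

**Lemma 3.1.** *We have $R_I(x)\le B\|g_I\|_\infty$. If $B\varepsilon\le1$, a successful step of size $\alpha$ along a coordinate in $I$ lowers $R_I$ by at least $\alpha$, and a step along any other coordinate raises $R_I$ by at most $B\varepsilon\alpha$.*

**Proof.** Strong convexity gives $h_i\le|g_i|/\sqrt{2\mu}$, which proves the first claim.

A successful step along $i$ leaves the minimum in the definition of $h_i$ unchanged. By (2.3),

$$h_i^2-(h_i')^2\ge(c/\tau)\sqrt{2\mu}\,\alpha h_i,\qquad\text{so}\qquad h_i-h_i'\ge(c/\tau)\sqrt{\mu/2}\,\alpha.$$

Thus the $i$-th term of $R_I$ drops by at least $2\alpha$.

Now let $j\ne i$, and let $t$ attain the minimum defining $h_i(x)$. Since $\mu t^2/2\le h_i^2$,

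$$|\partial_j(h_i^2)(x)|=|\partial_jf(x)-\partial_jf(x+te_i)|\le\varepsilon\sqrt{2/\mu}\,h_i(x).$$

Hence $h_i$ is $\varepsilon/\sqrt{2\mu}$-Lipschitz along $e_j$. A step along $j$ therefore changes the terms of $R_I$ with $i\ne j$ by at most $B\varepsilon\alpha$ in total. Both remaining claims follow. □

The next lemma is the main estimate. It bounds the total distance traveled independently of the $r_*$ largest partial derivatives, however large they are.

**Lemma 3.2.** *There are constants $\varepsilon_1\in(0,1/B]$, $s\in(0,1)$, and $C_0$ such that, if $\varepsilon\le\varepsilon_1$, then for every initial state and every $t>0$,*

$$\mathbb P\Big(\sum_{k=0}^\infty A_k>t\big(\alpha_0+|g_0|_{(r_*+1)}\big)\Big)\le C_0t^{-s}. \tag{3.1}$$

**Proof.** Fix a set $I$ indexing $n-r_*$ entries of $g_0$ that are smallest in absolute value, and write $R=R_I$. Call a state *quiet* if no coordinate in $I$ is active.

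Since $q_{r_*}<p_0$, there is an $s\in(0,1)$ with

$$\lambda=q_{r_*}\gamma^s+(1-q_{r_*})\theta^s<1.$$

Set $\nu=(1-\lambda)/2$, $b=1+B(\tau\gamma+L)$, and $K=4\gamma b/(s\pi_n)$. Choose $\varepsilon_1>0$ such that $B\varepsilon_1\le\pi_n/2$ and $K(B\varepsilon_1)^s\le\nu$. Consider the potential

$$V(x,\alpha)=\alpha^s\,\mathbb 1\big((x,\alpha)\text{ is quiet}\big)+KR(x)^s.$$

At a quiet state, $N\le r_*$, so $\mathbb E[(\alpha')^s]\le\lambda\alpha^s$. Lemma 3.1 gives $(R')^s\le R^s+(B\varepsilon\alpha)^s$. Therefore

$$\mathbb EV'\le V-\nu\alpha^s. \tag{3.2}$$

At a state that is not quiet, a coordinate in $I$ is moved with probability at least $\pi_n$. Lemma 3.1 gives $R\ge\alpha$ and $\mathbb ER'\le R-\pi_n\alpha/2$. By concavity,

$$K\,\mathbb E[(R')^s]\le KR^s-2\gamma b\,\alpha R^{s-1}.$$

If the next state is quiet, then $\|g_I'\|_\infty\le\tau\gamma\alpha$. This forces $\|g_I\|_\infty\le(\tau\gamma+L)\alpha$, hence $R\le b\alpha$ and $(\alpha')^s\le\gamma b\,\alpha R^{s-1}$. The first term of $V'$ is thus always at most $\gamma b\,\alpha R^{s-1}$, and

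$$\mathbb EV'\le V-\alpha R^{s-1}. \tag{3.3}$$

We have $\alpha\le V^{1/s}$ in (3.2) and $R\le V^{1/s}$ in (3.3). Writing $V_k=V(X_k,A_k)>0$, we obtain in both cases

$$\mathbb E(V_{k+1}\mid\mathcal F_{k-1})\le V_k-\nu A_kV_k^{1-1/s}.$$

Let $u>0$. By the maximal inequality for nonnegative supermartingales and by Markov's inequality, each of the events

$$\sup_kV_k>uV_0,\qquad \nu\sum_kA_kV_k^{1-1/s}>uV_0$$

has probability at most $1/u$. Outside them, $\sum_kA_k\le(uV_0)^{1/s}/\nu$. Since $V_0\le(1+KB^s)(\alpha_0+|g_0|_{(r_*+1)})^s$, inequality (3.1) follows. □

In particular, $X_k$ converges almost surely to some $X_\infty$, and we write $G_\infty=\nabla f(X_\infty)$. Define

$$M=\frac{\tau+L}\theta,\qquad \varepsilon_0=\min\Big\{\varepsilon_1,\frac c{2BM}\Big\}.$$

We now show that active coordinates have a fixed chance of being left behind, whatever the scale of the state.

**Lemma 3.3.** *There is a constant $\delta>0$ such that, if $\varepsilon\le\varepsilon_0$ and $|g_0|_{(r_*+1)}\le M\alpha_0$, then*

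$$\mathbb P\big(\|G_\infty\|_0\ge\min\{N_0,r_*\}\big)\ge\delta.$$

**Proof.** Keep the set $I$ and the term "quiet" from the preceding proof. Prescribe a path as follows: fail at every quiet state, and otherwise move the active coordinate of $I$ with the smallest index. Each prescribed transition has probability at least $\bar\pi=\min\{\pi_n,1-q_{r_*}\}>0$.

By Lemma 3.1, the successful step sizes on this path have sum $\Sigma^+\le R_I(x_0)\le BM\alpha_0$. Telescoping the step size updates shows that the unsuccessful ones have a sum $\Sigma^-$ with

$$(1-\theta)\Sigma^-\le\alpha_0+(\gamma-1)\Sigma^+.$$

Hence $\Sigma^++\Sigma^-\le C_1\alpha_0$ for a constant $C_1$.

Choose $t$ with $C_0t^{-s}\le1/2$, and put $\eta=\min\{1,\,c/(2Lt(1+\tau))\}$. Until the path meets a quiet state with $\alpha\le\eta\alpha_0$, its step sizes are at least $\theta\eta\alpha_0$. It therefore meets such a state within $T=\lceil C_1/(\theta\eta)\rceil$ iterations.

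At that state, $|g|_{(r_*+1)}\le\|g_I\|_\infty\le\tau\alpha$. Let the algorithm run freely from there. By Lemma 3.2, with probability at least $1/2$, the remaining step sizes sum to at most $t(1+\tau)\eta\alpha_0\le c\alpha_0/(2L)$.

The prescribed part moves only coordinates in $I$. Thus, with probability at least $\delta=\bar\pi^T/2$, every $j\notin I$ satisfies

$$|(G_\infty-g_0)_j|\le\varepsilon BM\alpha_0+c\alpha_0/2\le c\alpha_0.$$

By Lemma 2.1(b) and the choice of $I$, at least $\min\{N_0,r_*\}$ indices $j\notin I$ have $|(g_0)_j|>c\alpha_0$. The corresponding entries of $G_\infty$ are nonzero. □

It remains to rule out a coincidence: the variables that end up solved might all reach their final values in finite time. We use Sard's theorem [12], which states that the critical values of a $C^\ell$ map $\mathbb R^a\to\mathbb R^b$ form a null set if $\ell\ge\max\{1,a-b+1\}$.

**Lemma 3.4.** *Let $\varepsilon\le\varepsilon_1$, let $f$ be separable or of class $C^n$, and fix $\alpha_0$. For Lebesgue-almost every $x_0$ and every index set $J$ with $|J|<r_*$, the following event has probability zero: $G_\infty$ has support $J$, and the set of active coordinates equals $J$ for all large $k$.*

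**Proof.** Let $I$ be the complement of $J$. If $J=\emptyset$, put $Z_J=\{x^*\}$. Otherwise, let $\phi(z)\in\mathbb R^I$ minimize $f$ over $x_I$ with $x_J=z$ fixed, and put

$$Z_J=\{\phi(z):D\phi(z)=0\}.$$

If $f$ is separable, $Z_J$ is a single point. If $f\in C^n$, then $\phi\in C^{n-1}$ by the implicit function theorem, and $Z_J$ is null by Sard's theorem. We exclude the null set of starting points with $(x_0)_I\in Z_J+\Gamma^I$ for some $J$.

Fix $k_0$. Let $E$ be the event that $G_\infty$ has support $J$ and the active set is $J$ for all $k\ge k_0$. On $E$, the vector $y=(X_k)_I$ is constant for $k\ge k_0$, and $y\notin Z_J$ by our choice of $x_0$. It suffices to show that $y\in Z_J$ almost surely on $E$. This is clear for $J=\emptyset$, so assume $J\neq\emptyset$.

Fix an integer $T$, and suppose that $k\ge k_0$ and $\|(G_k)_I\|_\infty>\tau\theta^TA_k$. After at most $T$ consecutive failures, the active set differs from $J$. Until then, each failure has probability at least $1-q_{r_*}$. Hence $\mathbb P(E^c\mid\mathcal F_{k-1})\ge(1-q_{r_*})^T$. Since $T$ is arbitrary, (2.2) implies

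$$(G_k)_I/A_k\to0\quad\text{a.s. on }E. \tag{3.4}$$

By the conditional Borel–Cantelli lemma, each $j\in J$ is moved infinitely often, almost surely on $E$. At these iterations, $(G_{k+1}-G_k)_I/A_k$ is, up to sign, the average of $\partial_j\nabla_If$ over the step. It tends to zero by (3.4), so $\nabla^2_{IJ}f(X_\infty)=0$.

As $(G_\infty)_I=0$, we have $y=\phi((X_\infty)_J)$. At this point $D\phi=-(\nabla^2_{II}f)^{-1}\nabla^2_{IJ}f=0$, and so $y\in Z_J$. □

We can now prove the main result.

**Theorem 3.1.** *Let $f\in\mathcal C(\mu,L)$ be separable, or be $\varepsilon_0$-coupled and of class $C^n$. For every $\alpha_0>0$ and Lebesgue-almost every $x_0$, the iterates of Algorithm 2.1 converge almost surely, and*

$$\mathbb P\big(\|\nabla f(X_\infty)\|_0=r_*\big)=1.$$

**Proof.** Lemma 3.2 gives convergence, and Proposition 3.1 gives $\|G_\infty\|_0\le r_*$. Fix $J$ with $|J|<r_*$, and let $E$ be the event that $G_\infty$ has support $J$. We show that $\mathbb P(E)=0$.

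On $E$, all coordinates in $J$ are eventually active, because $A_k\to0$. By Lemma 3.4, $N_k>|J|$ infinitely often, almost surely on $E$. By Proposition 3.1, also $N_k\le r_*$ infinitely often. After each time of the second kind, take the next time of the first kind. This yields infinitely many $k$ with

$$N_{k-1}\le r_*\qquad\text{and}\qquad N_k>|J|.$$

For these $k$, we have $|G_k|_{(r_*+1)}\le(\tau+L)A_{k-1}\le MA_k$. Lemma 3.3 and the Markov property give $\mathbb P(E^c\mid\mathcal F_{k-1})\ge\delta$. By (2.2), $\mathbb P(E)=0$. □

Substituting (2.1) into (1.2) makes the count explicit.

**Corollary 3.1.** *In the setting of Theorem 3.1, the number of nonzero partial derivatives at the limit is almost surely $\lceil p_0n\rceil-1$ for pair polling. For $m$-sample polling it is almost surely*

$$\min\Big\{n,\ \big\lceil 2n\big(1-(1-p_0)^{1/m}\big)\big\rceil-1\Big\}.$$

**Remark 3.1.** The second count equals $n$ exactly when $m<\log_2(1-\log\theta/\log\gamma)$, which is the non-convergence condition of [10]. Above this threshold, directions from the sphere give convergence, whereas coordinate directions only reduce the count gradually. For $n=100$, $\gamma=2$, and $\theta=1/2$, the count is 58 for $m=2$ and 13 for $m=10$. It first vanishes at $m=139$.

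### 3.3 Non-convergence under arbitrary coupling

When the coupling is strong, moving one coordinate can reactivate many others. We control this effect for one coordinate, chosen through the inverse Hessian. Put

$$\bar p=\frac{1-\theta^2}{\gamma^2-\theta^2},\qquad\Lambda=\sqrt{\frac{nL}\mu}.$$

**Theorem 3.2.** *Let $f\in\mathcal C(\mu,L)$ and suppose that $q_1\tau\Lambda<c\bar p$. If no entry of $x_0-x^*$ belongs to the countable set $\Gamma$, then*

$$\mathbb P\Big(\liminf_{k\to\infty}\|G_k\|=0\Big)<1.$$

*The condition on $q_1$ holds if the lists have at most $m$ entries and*

$$m<\frac{2c\bar p}{\tau}\sqrt{\frac{n\mu}L}. \tag{3.5}$$

**Proof.** *Choice of a coordinate.* Let $j$ index a largest diagonal entry of $\nabla^2f(x^*)^{-1}$. For a symmetric matrix $H$ with eigenvalues in $[\mu,L]$, define

$$v(H)=H^{-1}e_j/(H^{-1})_{jj}.$$

This vector minimizes $u^{\mathsf T}Hu$ subject to $u_j=1$. Hence $\mu\|v(H)\|^2\le L$ and $\|v(H)\|_1\le\Lambda$.

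For $H=\nabla^2f(x^*)$, positivity of the $2\times2$ principal minors of $H^{-1}$ gives $|v_i(H)|<1$ for $i\ne j$. By continuity, there are $\sigma\in(0,1)$ and $\zeta>0$ such that $|v_i(H)|\le1-\sigma$ for $i\ne j$ whenever $H$ is an average of Hessians over $\mathcal L=\{x:f(x)\le f(x^*)+\zeta\}$. This set is convex, and the iterates cannot leave it.

*A drift estimate.* Define

$$F(t)=\min\{f(y):y_j=t\},\qquad W(x)=f(x)-F(x_j),\qquad S=\sum_{i\ne j}(|g_i|-\tau\alpha)^+.$$

Take a state with $x\in\mathcal L$, and let $z\in\mathcal L$ attain $F(x_j)$. Then $\nabla f(z)=\xi e_j$ for some $\xi$, and convexity gives $F(x_j+h)\ge F(x_j)+\xi h$ for all $h$.

Write $g-\xi e_j=H(x-z)$, where $H$ is the average Hessian on the segment from $z$ to $x$. Multiplying by $v(H)^{\mathsf T}$ and using $x_j=z_j$, we get

$$|g_j-\xi|=\Big|\sum_{i\ne j}v_i(H)g_i\Big|\le(1-\sigma)S+\tau\alpha(\Lambda-1).$$

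A step along $j$ therefore gives

$$W'-W\le\alpha|g_j-\xi|+L\alpha^2/2\le(1-\sigma)\alpha S+\tau\Lambda\alpha^2-c\alpha^2.$$

By (2.3), a successful step along $i\ne j$ gives $W'-W\le-c\alpha^2-\alpha(|g_i|-\tau\alpha)^+$. Every coordinate contributing to $S$ is active. Summing over the active coordinates and using Lemma 2.1(c), we find

$$\mathbb EW'\le W-cq_N\alpha^2-\pi_n\sigma\alpha S+q_1\tau\Lambda\alpha^2.$$

This also holds when $N=0$, since then $S=0$.

Let $V=W+c\alpha^2/(\gamma^2-\theta^2)$. The expected change of the second term is $c(q_N-\bar p)\alpha^2$. The terms involving $q_N$ cancel, leaving

$$\mathbb EV'\le V-\pi_n\sigma\alpha S-(c\bar p-q_1\tau\Lambda)\alpha^2.$$

Strong convexity gives $W\le(S+n\tau\alpha)^2/(2\mu)$, so $\sqrt V\le C_2(S+\alpha)$ for a constant $C_2$. Thus $\mathbb EV'\le V-2\eta\alpha\sqrt V$ for some $\eta>0$. By concavity, $\mathbb E\sqrt{V'}\le\sqrt V-\eta\alpha$. Starting from any state with $x\in\mathcal L$, we conclude that

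$$\mathbb E\sum_kA_k\le C_2(S+\alpha)/\eta. \tag{3.6}$$

*Conclusion.* Suppose that $\liminf_k\|G_k\|=0$ almost surely. Then $X_k\to x^*$ almost surely, by strong convexity and the monotonicity of $f(X_k)$. Some state with $x\in\mathcal L$ is therefore reached with positive probability, and $x_j\ne x_j^*$ by the assumption on $x_0$.

From this state, prescribe a path that moves an active coordinate other than $j$ whenever there is one, and fails otherwise. Since $q_1<1$, every finite part of this path has positive probability. Its step sizes tend to zero, so it has infinitely many failures, and $S=0$ at each of them. As $x_j$ does not change, the path reaches a state where the right-hand side of (3.6) is less than $|x_j-x_j^*|$. From there, with positive probability, the total distance traveled is less than $|x_j-x_j^*|$. This contradicts almost sure convergence to $x^*$.

The last assertion follows from $q_1\le m/(2n)$. □

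## 4 Tightness of the results

One example shows both that Theorem 3.1 needs a bound on the coupling and that the order $\sqrt n$ in (3.5) cannot be raised in general. Let $U$ be the discrete Hartley matrix,

$$U_{ij}=n^{-1/2}\big(\cos(2\pi ij/n)+\sin(2\pi ij/n)\big).$$

It is symmetric and orthogonal, with entries bounded in absolute value by $\omega=\sqrt{2/n}$. The eigenvalues of $H=2\,\mathrm{Id}+U$ lie in $\{1,3\}$.

The following uncertainty principle, in the spirit of Donoho and Stark [4], says that a displacement must be spread out if it changes only a few partial derivatives substantially.

**Lemma 4.1.** *Let $r\le\sqrt n/12$ and $b\geq 0$. If at most $2r$ entries of $H\Delta$ exceed $b$ in absolute value, then*

$$\|\Delta\|_\infty\le\omega\,(5\|\Delta\|_1+2nb).$$

**Proof.** Let $w=H\Delta$. Since $\Delta=Uw-2U\Delta$, we have $\|\Delta\|_\infty\le\omega(\|w\|_1+2\|\Delta\|_1)$. Also,

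$$\|w\|_1\le nb+2r\|w\|_\infty\le nb+4r\|\Delta\|_\infty+2r\omega\|\Delta\|_1.$$

Combine these inequalities and use $r\omega\le1/8$. □

**Theorem 4.1.** *Let $f(x)=x^{\mathsf T}Hx/2$, with $L=3$ and $\tau=c+3/2$. Run Algorithm 2.1 with $\gamma=\theta^{-1}=2^{1/n}$ and $m$-sample polling, where $2000\,\tau\sqrt n\le m<n$. Then $r_*\ge1$, but for every initial state,*

$$\mathbb P\Big(\liminf_{k\to\infty}\|G_k\|=0\Big)=1.$$

**Proof.** We have $q_1<1/2=p_0$, so $r_*\ge1$. Put $r=\lfloor\sqrt n/(336\tau)\rfloor$. The hypothesis implies $\sqrt n>2000\tau$. Hence $r\ge\sqrt n/(672\tau)$ and

$$q_r\ge1-e^{-mr/(2n)}\ge3/4.$$

Call iteration $k$ *sparse* if $N_k\le r$. Divide the iterations into consecutive blocks of length $n$. Consider a block starting at a state $(x,a)$ with $|\partial_jf(x)|>(6n+2\tau)a$ for some $j$, and condition on the past. All step sizes in the block lie in $[a/2,2a]$. Each step changes $\partial_jf$ by at most $6a$. Thus $j$ is active throughout the block, and its moves all have the same sign.

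If the block has sparse iterations, let $k_1$ and $k_2$ be the first and last of them. Put $\Delta=X_{k_2}-X_{k_1}$, so that $\|\Delta\|_1\le2na$. At most $2r$ entries of $H\Delta=G_{k_2}-G_{k_1}$ exceed $4\tau a$ in absolute value. Lemma 4.1 gives $|\Delta_j|\le\sqrt{2n}\,(10+8\tau)a$. The number of sparse iterations that move $j$ is therefore at most

$$1+2\sqrt{2n}\,(10+8\tau)\le42\tau\sqrt n.$$

Each sparse iteration moves $j$ with conditional probability at least $\pi_r\ge3/(4r)$. Hence the expected number of sparse iterations in the block is at most $56\tau r\sqrt n\le n/6$. Every other iteration succeeds with conditional probability at least $3/4$. The expected number of successes in the block is thus at least $5n/8$.

On the event $\{\liminf_k\|G_k\|>0\}$, all sufficiently late blocks are of the kind just considered, because $A_k\to0$. By the strong law for bounded martingale differences, the lower asymptotic frequency of successes is at least $5/8$, almost surely on this event. Since $\gamma\theta=1$, this gives $A_k\to\infty$, contradicting Lemma 2.1(a). The event therefore has probability zero. □

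**Remark 4.1.** For these parameters, $\bar p=1/(1+\gamma^2)\ge1/3$. Theorem 3.2 shows that convergence on the same function fails with positive probability, from almost every $x_0$, when $m\le c\sqrt n/(3\tau)$. For fixed $c$, the number of directions needed on this function is therefore of exact order $\sqrt n$.

**Remark 4.2.** Rotate the variables so that $H$ becomes diagonal, and keep all parameters of Theorem 4.1. By Theorem 3.1, the algorithm now fails almost surely from almost every starting point. Aligning the problem with the polling directions thus turns almost sure convergence into almost sure failure.

## 5 Conclusion

Between probabilistic descent and probabilistic ascent, direct search along random coordinates can converge partially. On separable and weakly coupled strongly convex functions, it leaves exactly $r_*$ partial derivatives nonzero. Under arbitrary coupling, it fails with positive probability on every well-conditioned objective unless the number of polling directions is of order at least $\sqrt n$.

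The constant $\varepsilon_0$ from our proof is small, and the bound (3.5) weakens as $c/L\to0$. We have not determined whether the failure in Theorem 3.2 is almost sure, or whether the order $\sqrt n$ is also attained when $\gamma$ and $\theta$ do not depend on $n$.

## References

[1] Y. Akimoto, A. Auger, and T. Glasmachers. Drift theory in continuous search spaces: expected hitting time of the (1+1)-ES with 1/5 success rule. arXiv:1802.03209, 2018.

[2] A. S. Bandeira, K. Scheinberg, and L. N. Vicente. Convergence of trust-region methods based on probabilistic models. *SIAM J. Optim.*, 24:1238–1264, 2014.

[3] E. H. Bergou, E. Gorbunov, and P. Richtárik. Stochastic three points method for unconstrained smooth minimization. *SIAM J. Optim.*, 30:2726–2749, 2020.

[4] D. L. Donoho and P. B. Stark. Uncertainty principles and signal recovery. *SIAM J. Appl. Math.*, 49:906–931, 1989.

[5] R. Durrett. *Probability: Theory and Examples.* Cambridge University Press, fourth edition, 2010.

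[6] K. J. Dzahini. Expected complexity analysis of stochastic direct-search. arXiv:2003.03066, 2020.

[7] T. Glasmachers. Global convergence of the (1+1) evolution strategy. arXiv:1706.02887, 2017.

[8] S. Gratton, C. W. Royer, L. N. Vicente, and Z. Zhang. Direct search based on probabilistic descent. *SIAM J. Optim.*, 25:1515–1541, 2015.

[9] S. Gratton, C. W. Royer, L. N. Vicente, and Z. Zhang. Direct search based on probabilistic feasible descent for bound and linearly constrained problems. *Comput. Optim. Appl.*, 72:525–559, 2019.

[10] C. Huang and Z. Zhang. Non-convergence analysis of probabilistic direct search. Manuscript, 2024; revised version, arXiv:2606.01320, 2026.

[11] T. G. Kolda, R. M. Lewis, and V. Torczon. Optimization by direct search: new perspectives on some classical and modern methods. *SIAM Rev.*, 45:385–482, 2003.

[12] A. Sard. The measure of the critical values of differentiable maps. *Bull. Amer. Math. Soc.*, 48:883–890, 1942.
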